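# Distributed learning with non-smooth losses: minimax rates for few rounds of communication, with application to quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surrogate-loss methods for distributed data are usually justified by smoothness of the loss or, in quantile regression, by regularity of a conditional density. We determine what is possible with neither. Suppose $K$ machines each hold $n$ i.i.d. observations, the loss is convex and 1-Lipschitz, and the parameter lies in the unit ball of $\mathbb R^p$, $p\le n$. We show that if the master *samples* from the surrogate loss instead of minimizing it, then at most $B$ rounds of subgradient exchange give expected excess risk of order
$$\frac1{\sqrt{nK}}+\frac{\sqrt{p\log n}}{n}\Big(\frac np\Big)^{2^{-B-1}}.$$
We prove a matching lower bound for all $B$-round protocols with $S$-bit replies. It holds up to factors polynomial in $B$ and $\log(nKS)$, provided $p$ exceeds such a factor. In particular, $O(\log\log n)$ rounds attain the centralized rate when $K\lesssim n/(p\log n)$. A variant covers heterogeneous machines under a likelihood-ratio bound and quadratic growth. The upper bound applies to quantile regression with bounded covariates and an arbitrary response. The lower bound concerns the whole class of losses, not the check loss alone.

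*Keywords:* Communication-efficient; Distributed computing; Minimax rate; Non-smooth loss; Quantile regression

## 1. Introduction

When $N=nK$ observations are stored on $K$ machines, one wants the accuracy of the pooled sample after few rounds of communication. Averaging local estimators takes one round, but its bias limits $K$ [2,3]. The communication-efficient surrogate likelihood (CSL) method [4–6] instead lets a master machine minimize its own loss plus a linear correction computed from the global gradient. Its theory rests on the closeness of local and global Hessians [4–7].

Hu, Jiao, Liu, Shi and Wu [1] asked whether this method survives when the loss is not smooth. They replaced gradients by subgradients of the check loss and proposed a logarithmic number of rounds. Their limit theorem treats one step with fixed $K$, and it assumes a conditional density, which restores a Hessian at the population level. The multi-round theories in [8,9] allow many more machines, but they smooth the loss and assume regular densities. This leaves the underlying question open: do a few rounds suffice when neither the loss nor the risk is smooth, and for how many machines?

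We answer this question for convex Lipschitz losses. Put
$$r_B=\frac{\sqrt p}{n}\Big(\frac np\Big)^{2^{-B-1}}.\tag{1}$$
This quantity decreases from the single-machine rate $r_0=n^{-1/2}$ to $\sqrt p/n$. For i.i.d. data, a randomized version of the iteration in [1] has excess risk $O(N^{-1/2}+r_B\sqrt{\log n})$ (Theorem 1 and Corollary 1). Outside very small dimensions, no protocol improves on this by more than a polynomial in the number of rounds and logarithmic factors (Theorem 2). That remains true if replies have polynomial length and the master broadcasts its entire data set. Theorem 3 treats machines with different distributions.

The earlier guarantees that we know for general non-smooth losses need polynomially many rounds to reach the rate $N^{-1/2}$. Smoothing each loss and applying the accelerated variance-reduced method of [10] takes about $\sqrt K$ rounds. Randomized smoothing [11] takes a number of rounds polynomial in $N$, and cutting planes [12] take about $p\log N$. For $K\lesssim n/(p\log n)$ we reduce this to $O(\log\log n)$. Among lower bounds, Arjevani and Shamir [13] treat adversarial local functions and, for several rounds, a structured class of algorithms. The bounds in [14,15] concern non-interactive protocols, and [16,17] study total communication on worst-case data.

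Our proofs use several existing ideas. The Bregman-divergence view of surrogate losses comes from [4,7]. Carmon, Livni and Yehudayoff [18] exploited the nonnegativity of these divergences to analyze non-smooth empirical risk minimization. Regularized Gibbs sampling is differentially private [19,20], the price of privacy in convex optimization is of order $\sqrt p/n$ [21], and privacy permits adaptive reuse of data [22]. Our observation is that privacy makes local and global Bregman divergences agree *multiplicatively* along the iterates, and that this can replace Hessian similarity. The lower bound combines pointer chasing [23], a hidden biased coordinate [24], and maxima over many nearly orthogonal vectors [25]. Exponents of the form (1) also occur in batched bandits [26].

Section 2 gives the setting and Section 3 the algorithm. Section 4 states the results, Section 5 specializes them to quantile regression, and Section 6 concludes. The proofs are in the Appendix.

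## 2. Distributed learning with a non-smooth loss

Let $\mathcal B$ be the closed Euclidean unit ball of $\mathbb R^p$, and let $n\ge3$ and $K\ge2$. Machine $k$ holds $z_{k1},\dots,z_{kn}$. Machine 1 is the master and the others are workers. For a loss $\ell$ and a distribution $P$, define
$$L_k(\beta)=\frac1n\sum_{i=1}^n\ell(\beta;z_{ki}),\qquad T_N=\frac1K\sum_{k=1}^KL_k,\qquad L(\beta)=\mathrm E_{z\sim P}\,\ell(\beta;z).$$
By subtracting a function of $z$, we assume $\ell(0;z)=0$. Let $\beta_*$ minimize $L$ on $\mathcal B$. The symbol $\nabla\ell$ denotes any fixed measurable choice of subgradient, and $\nabla L_k$, $\nabla T_N$ are its averages. The letters $c,C$ denote positive absolute constants.

A *$(B,S)$-protocol* has $B$ rounds. In each round the master broadcasts a message of unrestricted length, and every worker replies with $S$ bits. Local computation and shared randomness are free. The loss is known and $P$ is unknown. At the end the master outputs $\widehat\beta\in\mathcal B$.

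Given $\beta^{b-1}$, each worker returns a vector $g_k$ within distance $n^{-2}$ of $\nabla L_k(\beta^{b-1})$. Deterministic rounding achieves this with
$$S_0=p\lceil\log_2(3n^2\sqrt p)\rceil$$
bits. With $g_1=\nabla L_1(\beta^{b-1})$ and a factor $\gamma_b\ge1$, the surrogate loss is
$$\widetilde L_b(\beta)=\gamma_bL_1(\beta)+\Big\langle\frac1K\sum_{k=1}^Kg_k-\gamma_bg_1,\ \beta\Big\rangle.\tag{2}$$
For $\gamma_b=1$ this is the surrogate of [1], apart from rounding.

## 3. Algorithm

A minimizer of (2) typically lies on kinks of the master's own losses, where the master's data need not represent the population. We therefore draw the next iterate from the density on $\mathcal B$ proportional to
$$\exp\Big\{-\frac p{\lambda_b}\Big[\widetilde L_b(\beta)+\frac{\nu_b}2\|\beta-\beta^{b-1}\|^2\Big]\Big\}.\tag{3}$$

**Algorithm 1. Sampled surrogate iteration.**

*Input:* $B$ and parameters $\gamma_b\ge1$, $\lambda_b>0$, $\nu_b>0$.

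*Initialize:* draw $\beta^0$ from (3) with $\widetilde L_0=L_1$, $\gamma_0=1$ and $\beta^{-1}=0$.

For $b=1,\dots,B$:

1. The master broadcasts $\beta^{b-1}$.
2. Each worker returns its rounded subgradient $g_k$.
3. The master forms (2) and draws $\beta^b$ from (3).

*Output:* $\beta^B$.

The same data are used in every round, and no observation is transmitted. The density (3) is strongly log-concave, so it can be sampled approximately in polynomial time [20]. A total variation error $\epsilon$ in each draw changes the expected risk by at most $2(B+1)\epsilon$.

## 4. Minimax properties

We use the following conditions.

**C1** For every $z$, the function $\ell(\cdot\,;z)$ is convex and 1-Lipschitz on $\mathbb R^p$.

**C2** The $N$ observations are i.i.d. from $P$.

**C3** The observations are independent, those on machine $k$ have law $P_k$, and $P=K^{-1}\sum_kP_k$. For some $\kappa\ge1$, $\ \kappa^{-1}P\le P_1\le\kappa P$.

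**C4** For some $\mu>0$ and all $\beta\in\mathcal B$, $\ L(\beta)-L(\beta_*)\ge\mu\|\beta-\beta_*\|^2$.

Condition C2 implies C3 with $\kappa=1$. Only Theorem 3 uses C4.

**Theorem 1.** *Assume C1 and C2. Put $\theta=100\sqrt{p\log n/n}$ and $\theta_b=\theta^{2^{-b}}$, and let $B\ge1$ satisfy $\theta_B\le1/2$. Run Algorithm 1 with*
$$\lambda_b=\nu_b=\frac{\theta}{\theta_b\sqrt n}\quad(b\ge0),\qquad\gamma_b=1+\frac{\theta_b}4\quad(b\ge1).$$
*Then*
$$\mathrm E\,L(\beta^B)-L(\beta_*)\le\frac4{\sqrt N}+\frac{7\,\theta^{1-2^{-B}}}{\sqrt n}.$$

**Theorem 2.** *Let $B\ge0$, $S\ge1$, $R=B+1$ and $H=\log(2KRS)$. Suppose $CR^9H^2\le p\le n$. There is a loss satisfying C1 such that every $(B,S)$-protocol has, under C2 for some $P$,*
$$\mathrm E\,L(\widehat\beta)-L(\beta_*)\ge\frac{c\,r_B}{R^8H^{3/2}}.$$

Define the minimax excess risk under C1 and C2 by
$$\mathcal R_{B,S}=\sup_\ell\ \inf_{(B,S)\text{-protocols}}\ \sup_P\ \{\mathrm E\,L(\widehat\beta)-L(\beta_*)\}.$$

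**Corollary 1.** *If $S\ge S_0$ and $CR^9H^2\le p\le n$, then*
$$c\Big(\frac1{\sqrt N}+\frac{r_B}{R^8H^{3/2}}\Big)\le\mathcal R_{B,S}\le C\Big(\frac1{\sqrt N}+r_B\sqrt{\log n}\Big).$$
*The upper bound holds for every $p\le n$ and uses at most $\min\{B,\log_2\log_2n\}$ rounds.*

**Remark 1.** Suppose that $B$, $\log K$ and $\log S$ are at most powers of $\log n$, and that Corollary 1 applies. Up to logarithmic factors, the centralized rate is then attainable if and only if
$$K\lesssim(n/p)^{1-2^{-B}}.$$
One round supports $(n/p)^{1/2}$ machines, two support $(n/p)^{3/4}$, and $\log_2\log_2 n$ rounds support $n/p$. Within this range of $B$ and $S$, further rounds and longer replies gain only logarithmic factors. The limit $n/p$ is therefore a property of the problem, not of surrogate losses.

Under C3 the master's own estimator can be inconsistent for $\beta_*$. The iteration still works.

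**Theorem 3.** *Assume C1, C3 and C4. Run Algorithm 1 from the fixed point $\beta^0=0$, with*
$$B=\lceil8\kappa^2\log n\rceil,\qquad\gamma_b=2\kappa,\qquad\nu_b=\frac\mu2,\qquad\lambda_b=\frac{10^4\kappa^2Bp\log n}{\mu n^2}.$$
*Let $\bar\beta$ be the average of $\beta^1,\dots,\beta^B$ with weights proportional to $(1-1/(4\kappa^2))^{-b}$. Then*
$$\mu\,\mathrm E\|\bar\beta-\beta_*\|^2\le\mathrm E\,L(\bar\beta)-L(\beta_*)\le\frac C\mu\Big(\frac1N+\frac{\kappa^4p\log^2n}{n^2}\Big).$$

## 5. Application to quantile regression

Let $z=(x,y)$ with $\|x\|\le G$, and let $\rho_\tau(u)=u(\tau-I_{\{u\le0\}})$. The loss
$$\ell(\beta;z)=\{\rho_\tau(y-x^\top\beta)-\rho_\tau(y)\}/G$$
satisfies C1. For i.i.d. data and $p\le n$, Corollary 1 gives excess check risk over $\mathcal B$ at most
$$CG\Big(\frac1{\sqrt N}+\frac{\sqrt{p\log n}}n\Big)$$
after $O(\log\log n)$ rounds. Other radii follow by rescaling.

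Nothing is assumed about $y$. It may be discrete, as the wine scores analyzed in [1] are. It may have no moments, or a conditional scale that vanishes, as the scale $1+x_1$ in the simulations of [1] does. The linear quantile model may also be false.

For coefficient estimation, suppose that $P(y\le x^\top\beta_*\mid x)=\tau$, and that the conditional density is at least $f_0$ within distance $h$ of this quantile. Knight's identity [27] bounds the excess check risk below by $\frac{f_0}2\mathrm E\min\{|x^\top(\beta-\beta_*)|,h\}^2$. Since $\|\beta-\beta_*\|\le2$, condition C4 holds with $\mu=\mu_0/G$ whenever
$$\mu_0=\frac{f_0}2\inf_{\|e\|=1}\mathrm E\min\{|x^\top e|,h/2\}^2>0.$$
If $G^2=O(p)$, and $\mu_0^{-1}$ and $\kappa$ are bounded, Theorem 3 gives $\mathrm E\|\bar\beta-\beta_*\|^2=O(p/N)$ for $K\lesssim n/(p\log^2n)$. The density need not be continuous or bounded above. When it is regular, the methods of [8,9] allow larger $K$ and also provide limit distributions.

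## 6. Conclusions

Surrogate-loss methods do not need smoothness. With sampling in place of minimization, exchanging subgradients is nearly minimax for convex Lipschitz losses at every polylogarithmic number of rounds, in the range of dimensions of Corollary 1.

The constants are not optimized, and we report no experiments. Our bounds do not determine the rate for polynomially many rounds or for fixed dimension. They also leave open the exact rate for the check loss alone, where a worker can transmit individual observations.

## Appendix A. Proofs

We use two standard facts.

**(F1)** Let a probability density on $\mathcal B$ be proportional to $e^{-U}$, where $U$ is $m$-strongly convex. Every $\Lambda$-Lipschitz function $g$ then satisfies $\mathrm Ee^{s(g-\mathrm Eg)}\le e^{s^2\Lambda^2/(2m)}$ for all real $s$ [28].

**(F2)** Under C1, every subgradient of $L$ is the expectation of a measurable selection of subgradients of $\ell(\cdot\,;z)$ [29]. Hence there are $\psi_z\in\partial\ell(\beta_*;z)$ whose mean $\bar\psi$ under $P$ satisfies $\langle\bar\psi,\beta-\beta_*\rangle\ge0$ on $\mathcal B$.

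### A.1. Three lemmas

The first lemma replaces the first-order condition of a minimizer.

**Lemma 1.** *For $u\in\mathcal B$, conditionally on the data and the earlier iterates,*
$$\mathrm E\langle\nabla\widetilde L_b(\beta^b),\beta^b-u\rangle\le\lambda_b+\frac{\nu_b}4\|\beta^{b-1}-u\|^2.$$

*Proof.* Write (3) as $e^{-U}$, and put $w=\beta^b$ and $v=\beta^{b-1}$. For $0<t<1$, the map $\beta\mapsto u+t(\beta-u)$ sends $\mathcal B$ into itself. A change of variables gives
$$\mathrm E\exp\{U(w)-U(u+t(w-u))\}\le t^{-p}.$$
Subtract 1, divide by $1-t$, and let $t\uparrow1$. Since $U$ is Lipschitz on $\mathcal B$ and differentiable almost everywhere, dominated convergence gives $\mathrm E\langle\nabla U(w),w-u\rangle\le p$. Now use $\langle w-v,w-u\rangle\ge-\|v-u\|^2/4$. ∎

The second lemma is the privacy argument of [19,20,22], applied to the whole path $\Theta_b=(\beta^0,\dots,\beta^b)$. For $0<\delta<1$, set
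$$\sigma_b^2=\sum_{j\le b}\frac{16\gamma_j^2p}{n^2\lambda_j\nu_j},\qquad\varepsilon_b=\frac{\sigma_b^2}2+\sigma_b\sqrt{2\log(1/\delta)}.$$
The term $j=0$ is omitted when $\beta^0$ is fixed.

**Lemma 2.** *Assume C1 and independent observations. Let $z'$ be an independent copy of an observation $z_{ki}$, and let $f$ be measurable with values in $[0,4]$. Then each of $\mathrm Ef(\Theta_b,z_{ki})$ and $\mathrm Ef(\Theta_b,z')$ is at most $e^{\varepsilon_b}$ times the other, plus $4\delta$.*

*Proof.* Fix two data sets that differ in one observation, and fix the iterates before step $j$. An observation $z$ of the master contributes
$$\frac{\gamma_j}n\ell(\beta;z)-\Big(\frac{\gamma_j}n-\frac1N\Big)\langle\nabla\ell(\beta^{j-1};z),\beta\rangle$$
to (2), and this is $2\gamma_j/n$-Lipschitz. Replacing an observation of a worker changes its rounded reply by at most $2/n+2/n^2$. In both cases, and also at step 0, the two surrogates differ by a $4\gamma_j/n$-Lipschitz function.

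Let $Q_j\propto e^{-U}$ and $Q_j'\propto e^{-U'}$ be the two laws (3), and put $g=U'-U$. Then $dQ_j/dQ_j'=e^g\,\mathrm E_{Q_j}e^{-g}$. Apply (F1) to $g$ and $-g$, with $m=p\nu_j/\lambda_j$ and $\Lambda=4\gamma_jp/(n\lambda_j)$. For $s>0$ this gives
$$\mathrm E_{Q_j}(dQ_j/dQ_j')^s\le\exp\Big\{\frac{s^2+s}2\cdot\frac{16\gamma_j^2p}{n^2\lambda_j\nu_j}\Big\}.$$
By successive conditioning, the laws $Q,Q'$ of $\Theta_b$ satisfy $\mathrm E_Q(dQ/dQ')^s\le e^{(s^2+s)\sigma_b^2/2}$. Chernoff's bound gives $Q(dQ/dQ'>e^{\varepsilon_b})\le\delta$. Thus, for every $z$,
$$\mathrm E_Qf(\cdot,z)\le e^{\varepsilon_b}\mathrm E_{Q'}f(\cdot,z)+4\delta,$$
and the same holds with $Q$ and $Q'$ exchanged. Take $z=z_{ki}$, and obtain the second data set by replacing $z_{ki}$ with $z'$. Averaging and using the exchangeability of $(z_{ki},z')$ proves the claim. ∎

For $u,v\in\mathcal B$, define the Bregman divergence
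$$D_z(u,v)=\ell(u;z)-\ell(v;z)-\langle\nabla\ell(v;z),u-v\rangle\in[0,4].$$
Write $D_1$ and $D_N$ for its averages over the master's data and over all the data. Put
$$d_b=\mathrm ED_1(\beta_*,\beta^b),\qquad x_b=\mathrm E\|\beta^b-\beta_*\|^2,\qquad e_b=\mathrm EL(\beta^b)-L(\beta_*),$$
$$t_b=\mathrm E\{T_N(\beta^b)-T_N(\beta_*)\}+\sqrt{x_b/N}.$$

**Lemma 3.** *Assume C1 and C3. Let $b\ge1$, and suppose $e^{2\varepsilon_b}\le\min\{2,\gamma_b/\kappa\}$. Then $t_b\ge0$, $\ e_b\le e^{\varepsilon_b}t_b+4\delta$, and*
$$t_b+\gamma_bd_b\le(\gamma_b-\gamma_b^{-1})d_{b-1}+\lambda_b+\frac{\nu_b}4x_{b-1}+\sqrt{\frac{x_b}N}+20\kappa\delta+\frac2{n^2}.\tag{A.1}$$

*Proof.* Write $u=\beta_*$, $v=\beta^{b-1}$, $w=\beta^b$ and $\gamma=\gamma_b$. Let
$$h_z(w)=\ell(w;z)-\ell(u;z)-\langle\psi_z,w-u\rangle\in[0,4].$$
Denote its pooled average by $h_N$ and its $P$-mean by $h_P$. The pooled average of $\psi_z$ has mean $\bar\psi$ and mean squared error at most $1/N$. By Cauchy–Schwarz,
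$$t_b\ge\mathrm E\langle\bar\psi,w-u\rangle+\mathrm Eh_N(w),\qquad\text{while}\qquad e_b=\mathrm E\langle\bar\psi,w-u\rangle+\mathrm Eh_P(w).$$
All terms on the right are nonnegative. Lemma 2, averaged over all observations, gives $\mathrm Eh_P(w)\le e^{\varepsilon_b}\mathrm Eh_N(w)+4\delta$. This proves the first two claims.

Next apply Lemma 2 to $D_z$, then C3, and then Lemma 2 again. Since $D_z\ge0$, we obtain
$$\mathrm ED_N(w,v)\le\gamma\,\mathrm ED_1(w,v)+10\kappa\delta,\qquad\mathrm ED_1(u,v)\le\gamma\,\mathrm ED_N(u,v)+10\kappa\delta.\tag{A.2}$$
Expanding the definitions gives, up to a rounding error of at most $2n^{-2}$,
$$\begin{aligned}\langle\nabla\widetilde L_b(w),w-u\rangle={}&T_N(w)-T_N(u)+\gamma D_1(u,w)\\&+(\gamma D_1-D_N)(w,v)-(\gamma D_1-D_N)(u,v).\end{aligned}$$
By (A.2),
$$\mathrm E(\gamma D_1-D_N)(w,v)\ge-10\kappa\delta,\qquad \mathrm E(\gamma D_1-D_N)(u,v)\le(\gamma-\gamma^{-1})d_{b-1}+10\kappa\delta.$$
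Lemma 1 now gives (A.1). ∎

### A.2. Proof of Theorem 1

Take $\kappa=1$ and $\delta=1/n$. For $1\le j\le B$ we have $\gamma_j\le9/8$ and $\theta_{j-1}=\theta_j^2\le\theta_j/2$. Hence
$$\sigma_b^2\le\frac{0.045^2}{\log n}\sum_{j\le b}\theta_j^2\le\frac{(0.052\,\theta_b)^2}{\log n}.$$
It follows that $\varepsilon_b\le\theta_b/10$ and $e^{2\varepsilon_b}\le1+\theta_b/4$, so Lemma 3 applies.

We have $x_b\le4$, $\lambda_b\ge100/n$ and $\gamma_b-\gamma_b^{-1}\le\theta_b/2$. Therefore (A.1) gives
$$t_b+d_b\le\frac{\theta_b}2d_{b-1}+3\lambda_b+\frac2{\sqrt N}.\tag{A.3}$$

At the initial step,
$$\langle\nabla L_1(\beta^0),\beta^0-\beta_*\rangle=L_1(\beta^0)-L_1(\beta_*)+D_1(\beta_*,\beta^0).$$
The left side has mean at most $2\lambda_0$ by Lemma 1. The argument for $t_b\ge0$, applied to the master's sample, gives $\mathrm E\{L_1(\beta^0)-L_1(\beta_*)\}\ge-2/\sqrt n$. Since $\lambda_0=n^{-1/2}$, we get $d_0\le4\lambda_0$.

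Now $\theta_b\lambda_{b-1}=\lambda_b$ and $t_b\ge0$, so induction in (A.3) yields
$$t_b+d_b\le6\lambda_b+3/\sqrt N.$$
Finally, $e_B\le\frac98t_B+4/n\le7\lambda_B+4/\sqrt N$. ∎

### A.3. Proof of Theorem 2

Each observation will be a very large random table with one slightly biased entry. The bias at one level identifies the biased entry at the next level. A single machine cannot identify that entry, and we show that the protocol advances by at most one level per round.

**Step 1: the loss.** Put $\eta=1/(32R)$ and $W=(2KRS)^{C_1R}$, where $C_1$ is a large absolute integer. Write $[W]=\{1,\dots,W\}$. By Hoeffding's inequality and a union bound, for some $J\le CR^4H$ there are unit vectors
$$\omega_v\in\{\pm J^{-1/2}\}^J,\qquad v\in[W]^j,\quad0\le j\le R,$$
with $|\langle\omega_v,\omega_{v'}\rangle|\le\eta$ whenever $v\ne v'$. For a nonempty string $v=(v',a)$ with last symbol $a$, define $c_v=\omega_{v'}\otimes\omega_a\in\mathbb R^{J^2}$. These are unit vectors, and distinct ones also have inner products at most $\eta$ in absolute value.

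Let $M=\lfloor p/(RJ^2)\rfloor$, which is at least 1 by assumption. Split $\beta$ into blocks $\beta_{m,j}\in\mathbb R^{J^2}$, $m\in[M]$, $j\in[R]$, and ignore any remaining coordinates.

An observation is either a dummy with zero loss or a triple $z=(m,j,Y)$. Here $Y=(Y(v))_{v\in[W]^{j-1}}$ is a table whose entries are $\pm\sqrt J$ times a standard basis vector of $\mathbb R^J$. Thus $\langle Y(v),\omega_a\rangle=\pm1$ for every $a$. Define
$$\ell(\beta;z)=\frac1{2\sqrt J}\max_{v\in[W]^{j-1}}\Big\{\langle c_v,\beta_{m,j-1}\rangle-(1-2\eta)\langle\omega_v\otimes Y(v),\beta_{m,j}\rangle\Big\},\tag{A.4}$$
omitting the first inner product when $j=1$. This loss satisfies C1.

**Step 2: the distributions.** Set
$$q_*=\frac M{2nR},\qquad q_1=\frac1R,\qquad\alpha_j=\min\{1,\sqrt{q_*/q_j}\},\qquad q_{j+1}=(1-2\eta)\alpha_jq_j.$$
The map $\phi(q)=\min\{q,\sqrt{q_*q}\}$ is increasing and satisfies $\phi(tq)\ge t\phi(q)$ for $0\le t\le1$. Also $q_1/q_*=2n/M\ge n/p\ge1$. By induction,
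$$q_{R+1}\ge(1-2\eta)^Rq_*(q_1/q_*)^{2^{-R}}\ge\frac M{4nR}\Big(\frac np\Big)^{2^{-R}}.\tag{A.5}$$

The distribution $P$ is indexed by strings $a^1,\dots,a^M\in[W]^R$, which we draw independently and uniformly. Under $P$, an observation has label $(m,j)$ with probability $q_j/M$, and is a dummy otherwise. Given the label, the table entries are independent. They are all uniform except $Y(a^m_{<j})$, which has density
$$1+\alpha_j\langle y,\omega_{a^m_j}\rangle$$
with respect to the uniform law. Its mean is $\alpha_j\omega_{a^m_j}$.

Keep only $v=a^m_{<j}$ in (A.4) and take expectations. The sum over $j$ telescopes, giving
$$L(\beta)\ge-\frac{q_{R+1}}{2M\sqrt J}\sum_{m=1}^M\langle c_{a^m},\beta_{m,R}\rangle.\tag{A.6}$$
At the point with blocks $\beta_{m,j}=c_{a^m_{\le j}}$ and for $j\ge2$, the retained expression in braces is at least $2\eta$, while every other one is at most $2\eta$. For $j=1$ there is only one expression. So (A.6) is an equality at this point and at its positive multiples. Scaling the point to unit norm gives
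$$L(\beta_*)\le-\frac{q_{R+1}}{2M\sqrt J}\sqrt{M/R}.\tag{A.7}$$

Define the events
$$E_m=\{\langle c_{a^m},\widehat\beta_{m,R}\rangle>\sqrt{2\eta}\,\|\widehat\beta_{m,R}\|\}.$$
Steps 3–5 prove that
$$\Pr(E_m)\le1/(16R).\tag{A.8}$$
Given this, Cauchy–Schwarz and $\|\widehat\beta\|\le1$ imply
$$\mathrm E\sum_m\langle c_{a^m},\widehat\beta_{m,R}\rangle\le\sqrt{2\eta M}+\sqrt{M/(16R)}=\tfrac12\sqrt{M/R}.$$
By (A.5)–(A.7) and $M\ge p/(2RJ^2)$, the excess risk averaged over $P$ is at least
$$\frac{q_{R+1}}{4\sqrt{JMR}}\ge\frac{r_B}{16\sqrt2\,R^2J^{3/2}}.$$
This is the bound in the theorem.

**Step 3: removing the master.** Fix $m$ and write $a=a^m$. Condition on the other strings and on all the randomness of the protocol.

Let $\mathrm E_0$ refer to the law of one machine's data when all tables with first label $m$ are completely uniform. Define
$$\Lambda_j=\prod\big(1+\alpha_j\langle Y(a_{<j}),\omega_{a_j}\rangle\big),$$
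where the product runs over that machine's observations with label $(m,j)$. Say that the machine has *depth* $s$ if, given $a$, its data have density $\Lambda_{\le s}=\prod_{j\le s}\Lambda_j$ with respect to this reference law. The true law has depth $R$. Since $q_j\alpha_j^2\le q_*$, every $I\subseteq[R]$ satisfies
$$\mathrm E_0\prod_{j\in I}\Lambda_j^2=\Big(1+\frac1M\sum_{j\in I}q_j\alpha_j^2\Big)^n\le e^{1/2}<2.\tag{A.9}$$

Let $\Pr'$ give the master depth 0 and the workers depth $R$. By (A.9) and Cauchy–Schwarz, $\Pr(E_m)\le\sqrt{2\Pr'(E_m)}$. It therefore suffices to prove $\Pr'(E_m)\le1/(512R^2)$.

Under $\Pr'$, the master's data are independent of $a$ and of the workers' data, so we fix them too. Let $\Pi_b$ be the list of all replies in the first $b$ rounds. A reply in round $b$ is now a function of $\Pi_{b-1}$ and the worker's own data. The output is a function of $\Pi_B$.

**Step 4: one level per round.** Allow the workers to have different depths. Let $\Delta_b$ be the largest total variation distance between the laws of $(a,\Pi_b)$ under two assignments in which all depths are at least $b$. Then $\Delta_0=0$. We claim that, for $1\le b\le B$,
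$$\Delta_b\le KR\,(2\Delta_{b-1}+\xi),\qquad\xi=2(BS/W)^{1/8}.\tag{A.10}$$

Any two such assignments are joined by at most $KR$ unit changes. It is thus enough to bound by $2\Delta_{b-1}+\xi$ the effect of raising one worker $k$ from depth $s\ge b$ to depth $s+1$.

The data sets that produce a given value of $\Pi_{b-1}$ form a product set across workers. So, given $(a,\Pi_{b-1})$, the workers' data are independent, and each worker's conditional law depends only on its own depth. This has two consequences.

- The other workers' replies in round $b$ are generated by the same kernel under both assignments. We may discard them and compare only $a$, $\Pi_{b-1}$ and worker $k$'s reply in round $b$.
- Lowering all other workers to depth $b-1$ changes the law of this triple by at most $\Delta_{b-1}$. We do so under both assignments, at total cost $2\Delta_{b-1}$.

The other workers' data now depend on $a$ only through $a_{<s}$. Condition on those data and on all symbols of $a$ except $a_s$. Then $a_s$ is still uniform. The remaining transcript is determined by the concatenation $Z$ of worker $k$'s replies. This is a function of that worker's data which does not involve $a_s$ and takes at most $2^{BS}$ values.

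Let $\mathcal F$ be generated by worker $k$'s labels and all its tables except those labelled $(m,s+1)$. Then $\Lambda_{\le s}$ is $\mathcal F$-measurable. For $w\in[W]$, let $X_w$ be the value of $\Lambda_{s+1}$ when $a_s=w$. Different values of $w$ use different table entries. Under $\mathrm E_0$ and given $\mathcal F$, the $X_w$ are therefore independent with mean 1. Put
$$A_w=\mathrm E_0\Big[\,\big|\mathrm E_0[X_w-1\mid Z,\mathcal F]\big|\ \Big|\ \mathcal F\Big]\in[0,2].$$
For $a_s=w$, the total variation distance between the two laws of $Z$ is
$$\tfrac12\mathrm E_0\big|\mathrm E_0[\Lambda_{\le s}(X_w-1)\mid Z]\big|\le\tfrac12\mathrm E_0[\Lambda_{\le s}A_w]\le\sqrt{\mathrm E_0A_w}.\tag{A.11}$$
The last step uses Cauchy–Schwarz, (A.9) and $A_w^2\le2A_w$.

Given $\mathcal F$, let $\chi_w(\zeta)$ be the sign of $\mathrm E_0[X_w-1\mid Z=\zeta,\mathcal F]$. Then
$$\frac1W\sum_wA_w\le\mathrm E_0\Big[\max_\zeta\frac1W\sum_w\chi_w(\zeta)(X_w-1)\ \Big|\ \mathcal F\Big].$$
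For $\Gamma>0$, write $X_w=\min\{X_w,\Gamma\}+(X_w-\Gamma)_+$ and centre both parts given $\mathcal F$. By Hoeffding's maximal inequality over at most $2^{BS}$ values of $\zeta$, the first parts contribute at most $\Gamma\sqrt{BS/W}$. Since $(x-\Gamma)_+\le x^2/(4\Gamma)$, (A.9) shows that the second parts contribute at most $1/\Gamma$ in expectation. Choosing $\Gamma=(W/(BS))^{1/4}$ gives
$$\frac1W\sum_w\mathrm E_0A_w\le2(BS/W)^{1/4}.$$
Averaging (A.11) over $w$ and applying Jensen's inequality bounds the remaining distance by $\xi$. This proves (A.10), and hence $\Delta_B\le(3KR)^B\xi$.

**Step 5: the last symbol.** If every worker has depth $B=R-1$, then $a_R$ is uniform and independent of $(a_{<R},\widehat\beta)$. Fix that pair, and suppose that $t\ge1$ values of $a_R$ make $E_m$ occur. The sum of the corresponding vectors $c_a$ has norm greater than $t\sqrt{2\eta}$ and at most $\sqrt{t+t^2\eta}$. Hence $t<1/\eta$. It follows that
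$$\Pr{}'(E_m)\le\frac{32R}W+2(3KR)^B(BS/W)^{1/8}\le\frac1{512R^2}$$
when $C_1$ is large enough. This proves (A.8) and the theorem. ∎

### A.4. Proof of Corollary 1

Even with pooled data, the loss $z\beta_1$ with $z\in\{\pm1\}$ and $\mathrm Ez=\pm c/\sqrt N$ forces excess risk of order $N^{-1/2}$, by the usual two-point argument. Together with Theorem 2, this gives the lower bound.

For the upper bound, suppose first that $B=0$ or $\theta>1/4$. Then $n^{-1/2}\le Cr_B\sqrt{\log n}$, and averaged stochastic subgradient descent on the master alone has excess risk at most $Cn^{-1/2}$ [12].

Otherwise, let $B'\in\{1,\dots,B\}$ be the largest index with $\theta_{B'}\le1/2$, and apply Theorem 1 with $B'$ rounds. We have $B'\le\log_2\log_2(1/\theta)\le\log_2\log_2n$. If $B'=B$, then $\lambda_{B'}\le100\,r_B\sqrt{\log n}$. If $B'<B$, then $\theta_{B'}>1/4$, and so $\lambda_{B'}\le4\theta/\sqrt n\le400\,r_B\sqrt{\log n}$. ∎

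### A.5. Proof of Theorem 3

Take $\delta=n^{-2}$, and write $\gamma=2\kappa$, $\lambda=\lambda_b$ and $\varrho=1-\gamma^{-2}\ge3/4$. We have $\sigma_B^2=0.0128/\log n$. Hence $e^{2\varepsilon_b}\le2$ for all $b\le B$, and Lemma 3 applies.

By C4, $x_b\le e_b/\mu$. Therefore
$$\frac{\nu_b}4x_{b-1}\le\frac{e_{b-1}}8,\qquad\sqrt{\frac{x_b}N}\le\frac{e_b}5+\frac5{4\mu N}.$$
Lemma 3 also gives $t_b\ge e_b/\sqrt2-3\delta$. With $\Phi_b=e_b/4+\gamma d_b$, inequality (A.1) implies
$$\frac{e_b}4+\Phi_b\le\varrho\,\Phi_{b-1}+\zeta,\qquad\zeta=\lambda+\frac2{\mu N}+\frac{25\kappa}{n^2}.$$
Multiply by $\varrho^{-b}$ and sum over $b=1,\dots,B$. Since $\Phi_0\le9\kappa$ and $\varrho^{-B}\ge n^2$, convexity of $L$ gives
$$\mathrm E\,L(\bar\beta)-L(\beta_*)\le4\zeta+36\kappa/n^2.$$
Finally, $\mathcal B$ contains a point at distance at least 1 from $\beta_*$, so C1 and C4 force $\mu\le1$. Hence $\kappa/n^2\le\lambda$, which gives the risk bound. The bound on $\mathrm E\|\bar\beta-\beta_*\|^2$ follows from C4. ∎

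## References

[1] A. Hu, Y. Jiao, Y. Liu, Y. Shi, Y. Wu, Distributed quantile regression for massive heterogeneous data, Neurocomputing 448 (2021) 249–262.

[2] Y. Zhang, J.C. Duchi, M.J. Wainwright, Communication-efficient algorithms for statistical optimization, J. Mach. Learn. Res. 14 (2013).

[3] S. Volgushev, S.-K. Chao, G. Cheng, Distributed inference for quantile regression processes, Ann. Stat. 47 (2019).

[4] O. Shamir, N. Srebro, T. Zhang, Communication-efficient distributed optimization using an approximate Newton-type method, ICML, 2014.

[5] J. Wang, M. Kolar, N. Srebro, T. Zhang, Efficient distributed learning with sparsity, ICML, 2017.

[6] M.I. Jordan, J.D. Lee, Y. Yang, Communication-efficient distributed statistical inference, J. Am. Stat. Assoc. 114 (2019).

[7] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, L. Massoulié, Statistically preconditioned accelerated gradient method for distributed optimization, ICML, 2020.

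[8] X. Chen, W. Liu, Y. Zhang, Quantile regression under memory constraint, Ann. Stat. 47 (2019).

[9] K.M. Tan, H. Battey, W.-X. Zhou, Communication-constrained distributed quantile regression with optimal statistical guarantees, J. Mach. Learn. Res. 23 (2022).

[10] J.D. Lee, Q. Lin, T. Ma, T. Yang, Distributed stochastic variance reduced gradient methods by sampling extra data with replacement, J. Mach. Learn. Res. 18 (2017).

[11] J.C. Duchi, P.L. Bartlett, M.J. Wainwright, Randomized smoothing for stochastic optimization, SIAM J. Optim. 22 (2012).

[12] A. Nemirovski, D. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[13] Y. Arjevani, O. Shamir, Communication complexity of distributed convex learning and optimization, NeurIPS, 2015.

[14] S. Salehkaleybar, A. Sharifnassab, S.J. Golestani, One-shot federated learning: theoretical limits and algorithms to achieve them, arXiv:1905.04634.

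[15] Y. Dagan, V. Feldman, Interaction is necessary for distributed learning with privacy or communication constraints, STOC, 2020.

[16] S.S. Vempala, R. Wang, D.P. Woodruff, The communication complexity of optimization, SODA, 2020.

[17] M. Ghadiri, Y.T. Lee, S. Padmanabhan, W. Swartworth, D.P. Woodruff, G. Ye, Improving the bit complexity of communication for distributed convex optimization, STOC, 2024.

[18] D. Carmon, R. Livni, A. Yehudayoff, The sample complexity of ERMs in stochastic convex optimization, AISTATS, 2024.

[19] K. Minami, H. Arai, I. Sato, H. Nakagawa, Differential privacy without sensitivity, NeurIPS, 2016.

[20] S. Gopi, Y.T. Lee, D. Liu, Private convex optimization via exponential mechanism, COLT, 2022.

[21] R. Bassily, A. Smith, A. Thakurta, Private empirical risk minimization: efficient algorithms and tight error bounds, FOCS, 2014.

[22] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth, Preserving statistical validity in adaptive data analysis, STOC, 2015.

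[23] N. Nisan, A. Wigderson, Rounds in communication complexity revisited, SIAM J. Comput. 22 (1993).

[24] O. Shamir, Fundamental limits of online and distributed algorithms for statistical learning and estimation, NeurIPS, 2014.

[25] V. Feldman, Generalization of ERM in stochastic convex optimization: the dimension strikes back, NeurIPS, 2016.

[26] V. Perchet, P. Rigollet, S. Chassang, E. Snowberg, Batched bandit problems, Ann. Stat. 44 (2016).

[27] K. Knight, Limiting distributions for $L_1$ regression estimators under general conditions, Ann. Stat. 26 (1998).

[28] S.G. Bobkov, M. Ledoux, From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities, Geom. Funct. Anal. 10 (2000).

[29] D.P. Bertsekas, Stochastic optimization problems with nondifferentiable cost functionals, J. Optim. Theory Appl. 12 (1973).
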